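# How Many Terms Does a Series Generator of $\alpha$-Stable Vectors Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate $\alpha$-stable vectors are commonly generated by adding random multiples of directions drawn from the spectral measure, as in the LePage series. This paper determines how many terms are needed in dimension $d$ to reach total variation accuracy $\varepsilon\le1/10$. We consider series with a Poisson number of independent, identically distributed terms, each parallel to a spectral direction, and we take the worst case over spectral measures. All bounds are sharp up to constants depending only on $\alpha\in(0,2)$. Truncating an exact series requires $d(\sqrt d/\varepsilon)^{\alpha/(2-\alpha)}$ terms, a number attained by placing the LePage directions on a suitable ellipsoid. If the radii are redesigned, the optimal number falls to $d\log(d/\varepsilon)$ for symmetric laws and to $d\log^{1+\alpha}(d/\varepsilon)$ for general laws. One formula interpolates between these two cases. The optimal radii come from Gauss quadrature, and the extra logarithmic factor is the unavoidable cost of total skewness.

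## 1 Introduction

Stable distributions model sums of many heavy-tailed effects, and computational work with them depends on random variate generation. The Chambers–Mallows–Stuck method [5] settles the scalar case. For a general spectral measure in $\mathbb R^d$, the standard tool is the LePage series [12, 16], which must be truncated.

The AUB-HTP package of Tabbara, Sharafeddine, El-Hajj, Fahs and Abou-Faycal [19] implements this approach. It selects the number of terms from a mean square error bound, caps that number at 50,000, and validates the output in dimension two. For elliptical laws it also replaces unit directions by the vectors $\Sigma^{1/2}\mathbf U_k$, which shows that one law admits several series. These choices suggest a question: *if both the lengths and the frequencies of the terms may be designed, how many terms are needed for the generated law to be correct, and how does that number grow with the dimension?*

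Available results mostly concern a fixed law and a fixed approximation order. Bentkus, Juozulynas and Paulauskas [4] obtained optimal polynomial total variation rates for the LePage series, with constants that depend on the law. Polynomial rates are also known for the stable central limit theorem [14] and for particular compound Poisson approximations [2, 8]. The discarded jumps can be replaced by a Gaussian variable [3]. Chi [6] matched further cumulants and bounded the error in total variation.

Closest to our construction, Tankov [20] and Kohatsu-Higa, Ortiz-Latorre and Tankov [10] replace the small jumps by atoms with matching moments. They obtain any fixed polynomial order for smooth test functions. Hackmann and Kuznetsov [9] use Gauss quadrature to approximate Laplace exponents of processes with completely monotone jumps. The idea of matching moments is due to these works. To our knowledge, the optimal number of terms was not known even for $d=1$.

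The main contributions of this work are: (i) the sharp worst-case cost of truncation, jointly in dimension and accuracy; (ii) a series whose total variation error is exponentially small in its order, uniformly over spectral measures; and (iii) a matching lower bound for all series of this type, which identifies the effect of skewness.

**Notations.** The letters $c,C,C_0,C_1,\dots$ denote positive constants depending only on $\alpha$, and $\asymp$ means equality up to such constants. The total variation distance $d_{TV}(\mathbf X,\mathbf Y)$ is half the supremum of $|\mathbb Eg(\mathbf X)-\mathbb Eg(\mathbf Y)|$ over $g\in C_b^\infty$ with $|g|\le1$. The total variation norm of a measure $\rho$ is $\|\rho\|$, and its reflection is $\check\rho$. For $\rho$ on $(0,\infty)$ we put $\rho^\eta=\rho+\eta\check\rho$. The image of $\rho\otimes\lambda$ under $(r,\mathbf v)\mapsto r\mathbf v$ is $\rho\odot\lambda$. Finally,
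$$\nu(dr)=\alpha r^{-1-\alpha}\,dr\quad\text{on }(0,\infty).$$

## 2 Preliminaries on $\alpha$-Stable Distributions

Let $0<\alpha<2$. An $\alpha$-stable vector $\mathbf X$ with spectral measure $\Lambda$ on $\mathbb S^{d-1}$ is infinitely divisible, has no Gaussian part, and has Lévy measure
$$\Pi=\kappa^{-1}\,\nu\odot\Lambda,\qquad \kappa=\int(1-\cos r)\,\nu(dr).$$
We always assume that $\mathbf X$ is nondegenerate, meaning that the support of $\Lambda$ spans $\mathbb R^d$. The shift of $\mathbf X$ is arbitrary, and no centering condition is imposed on $\Lambda$.

**Definition 2.1.** A *spectral series with $n$ terms* for $\mathbf X$ is a vector
$$\mathbf Y=\mathbf b+\sum_{k=1}^N\mathbf Y_k ,$$
where $\mathbf b$ is deterministic and $N$ is Poisson with mean $n$. The $\mathbf Y_k$ are i.i.d., independent of $N$, and are real multiples of points in the support of $\Lambda$. The series is a *truncation* if $n\,\mathrm{Law}(\mathbf Y_1)\le\Pi$ on $\mathbb R^d\setminus\{\mathbf 0\}$.

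Let $\Gamma_k$ be the arrival times of a unit-rate Poisson process. Stopping a LePage series at $\Gamma_k\le n$ gives a truncation, and so do the other exact shot-noise representations of [15]. This stopping rule differs from the fixed count used in [19]. Capping $N$ at $2n$ changes the law by at most $e^{-n/3}$, so our upper bounds also give a deterministic limit on the number of terms.

**Definition 2.2.** For $\eta\in[0,1]$, the measure $\Lambda$ is *$\eta$-balanced* if $\check\Lambda\ge\eta\Lambda$.

Every measure is $0$-balanced, and the symmetric measures are the $1$-balanced ones. An $\eta$-balanced measure can be written as $\Lambda=\Lambda'+\eta\check\Lambda'$. Indeed, take $\Lambda'=(\Lambda-\eta\check\Lambda)/(1-\eta^2)$ if $\eta<1$, and $\Lambda'=\Lambda/2$ if $\eta=1$. Then $\Pi=\kappa^{-1}\nu^\eta\odot\Lambda'$.

### Normalization of the spectral measure

A measure $\lambda$ on $\mathbb S^{d-1}$ is *normalized* if $\int\mathbf v\mathbf v^T\lambda(d\mathbf v)=I$. Its mass is then $d$. The next lemma is Lewis's change of density [13], extended to $\alpha<1$ in [17].

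**Lemma 1.** *If $\Lambda$ is $\eta$-balanced, there are an invertible matrix $B$ and a normalized $\lambda$ such that $B\mathbf X$ has Lévy measure $\nu^\eta\odot\lambda$.*

*Proof.* The function $\Phi(B)=\kappa^{-1}\int\|B\mathbf s\|^\alpha\Lambda'(d\mathbf s)$ is continuous, homogeneous, and positive for $B\ne0$. Let $B$ maximize $\det B$ on the compact set $\{\Phi\le d\}$. Let $\lambda$ be the image of $\kappa^{-1}\|B\mathbf s\|^\alpha\Lambda'(d\mathbf s)$ under $\mathbf s\mapsto B\mathbf s/\|B\mathbf s\|$. By homogeneity of $\nu$, the Lévy measure of $B\mathbf X$ is $\nu^\eta\odot\lambda$.

Moreover, $\Phi(B)=d$, and $B$ minimizes $\Phi(B)(\det B)^{-\alpha/d}$. Differentiating along $e^{tH}B$ gives $\int\mathbf v^TH\mathbf v\,\lambda(d\mathbf v)=\operatorname{tr}H$ for every matrix $H$. ∎

Invertible linear maps preserve total variation distances and both notions in Definition 2.1.

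## 3 The Optimal Number of Terms

For a given $\mathbf X$, consider the infimum of all $n$ such that some spectral series with $n$ terms satisfies $d_{TV}(\mathbf X,\mathbf Y)\le\varepsilon$. Let $n^*(d,\varepsilon,\eta)$ be the supremum of this quantity over nondegenerate $\alpha$-stable laws on $\mathbb R^d$ with $\eta$-balanced spectral measure. Define $n^{\rm tr}(d,\varepsilon,\eta)$ in the same way, allowing only truncations.

**Theorem 1.** *Let $0<\alpha<2$, $d\ge1$, $0<\varepsilon\le1/10$ and $0\le\eta\le1$. Put $K=\log(d/\varepsilon)$. Then*
$$n^{\rm tr}(d,\varepsilon,\eta)\asymp d\left(\frac{\sqrt d}{\varepsilon}\right)^{\frac{\alpha}{2-\alpha}},\tag{1}$$
$$n^*(d,\varepsilon,\eta)\asymp d\,K\,\min\left\{K,\ \log\frac e\eta\right\}^{\alpha},\tag{2}$$
*where $\log(e/0)=\infty$.*

For example, when $\alpha=1$ truncation needs about $d^{3/2}/\varepsilon$ terms. The optimal series needs about $d\log(d/\varepsilon)$ terms for symmetric laws and $d\log^2(d/\varepsilon)$ terms in general.

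The lower bounds are proved for laws with i.i.d. components. When $d=1$, every stable law is such a law up to an affine map, and every shifted compound Poisson law is a spectral series. The proof therefore also gives a statement about individual laws.

**Corollary 1.** *For a scalar $\alpha$-stable law with skewness $\beta$ and for $0<\varepsilon\le1/10$, the least intensity of a shifted compound Poisson law within total variation distance $\varepsilon$ is*
$$\asymp\ \log\frac1\varepsilon\ \min\left\{\log\frac1\varepsilon,\ \log\frac{2}{1-|\beta|}\right\}^{\alpha}.$$

Here we have used $\eta=(1-|\beta|)/(1+|\beta|)$. The upper bounds in Theorem 1 follow from Section 4, and the lower bounds are proved in Section 6.

## 4 Generating $\alpha$-Stable Random Vectors

### 4.1 The LePage series on an ellipsoid

Apply Lemma 1 with $\eta=0$, and draw $\mathbf v_1,\mathbf v_2,\dots$ independently from $\lambda/d$. Set
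$$\mathbf X_n=\mathbf b+\sum_{\Gamma_k\le n}\Gamma_k^{-1/\alpha}\,\mathbf V_k,\qquad \mathbf V_k=d^{1/\alpha}B^{-1}\mathbf v_k.\tag{3}$$
Then $\mathbf X\overset d=\mathbf X_n+\mathbf R$, where $\mathbf R$ is independent of $\mathbf X_n$ and has bounded jumps. We choose $\mathbf b$ so that $\mathbb E\mathbf R=\mathbf 0$.

**Theorem 2.** *For every nondegenerate $\alpha$-stable vector and every $n\ge d$,*
$$d_{TV}(\mathbf X,\mathbf X_n)\le C\sqrt d\,(d/n)^{2/\alpha-1}.$$

This gives the upper bound in (1). The proof is deferred to Appendix A.3.

For an elliptical law one may take $B$ proportional to $\Sigma^{-1/2}$, which recovers the vectors used in [19]. No uniform bound holds for the usual series with unit vectors. Indeed, if $\Lambda=\delta_{\mathbf e_1}+p\,\delta_{\mathbf e_2}$, its second coordinate is constant with probability at least $e^{-np}$.

### 4.2 The quadrature series

We now change the law of the radii. The construction has three steps.

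#### 4.2.1 Replacing the small jumps

Fix an integer $m\ge2$. Let $\nu_0$ have density $\frac\alpha2\min(1,r^{-1-\alpha})$ on $(0,m]$ and agree with $\nu$ on $(m,\infty)$. Then $\|\nu_0\|\le2$. The remainder $\nu_1=\nu-\nu_0$ is carried by $(0,m]$, where $\frac12\nu\le\nu_1\le\nu$.

Let $r_1<\dots<r_m$ and $w_1,\dots,w_m>0$ be the nodes and weights of the $m$-point Gauss rule for $r^2\nu_1(dr)$. Put $\hat\nu_1=\sum_jw_jr_j^{-2}\delta_{r_j}$. Exactness of the rule means that
$$\int r^j\,d\hat\nu_1=\int r^j\,d\nu_1,\qquad 2\le j\le2m+1.\tag{4}$$

**Lemma 2.** $\|\hat\nu_1\|\le Cm^\alpha$.

*Proof.* The smallest node is
$$r_1=\min_{P\ne0,\ \deg P<m}\frac{\int r^3P^2\,d\nu_1}{\int r^2P^2\,d\nu_1}.$$
It is therefore at least half the smallest node for the weight $r^{1-\alpha}$ on $(0,m)$. For the weight $y^{1-\alpha}$ on $(0,1)$, the smallest node multiplied by $m^2$ converges to a positive limit [18, Theorem 8.1.2]. Hence $r_1\ge c/m$.

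Write $r=m\sin^2\theta$ with $0\le\theta\le\pi/2$, and let
$$Q(r)=\frac1m\sum_{k=1}^m\sin^2k\theta=\frac12-\frac{\sin m\theta\,\cos(m+1)\theta}{2m\sin\theta}.$$
This is a polynomial of degree $m$ in $r$, and $Q(0)=0$. Since $|\sin k\theta|\le k\sin\theta$, we have $Q\le\min(1,mr)$.

If $m\sin\theta\ge2$, then $Q\ge1/4$. Otherwise $\theta\le\pi/m$, and the terms with $k\le m/2$ give $Q\ge c\,m^2\sin^2\theta=c\,mr$. Thus $Q\ge c$ at every node, and
$$\|\hat\nu_1\|\le C\int Q^2d\hat\nu_1=C\int Q^2d\nu_1\le C\int\min(1,m^2r^2)\,d\nu\le Cm^\alpha,$$
where the equality is due to (4). ∎

#### 4.2.2 Correcting the quadrature error

Let $\sigma=\nu_1^\eta-\hat\nu_1^\eta$. It is carried by $[-m,m]$ and satisfies $\int r^2\,d|\sigma|\le Cm^2$. For $h\in C_b^\infty(\mathbb R)$ define
$$\mathcal Dh(y)=\int\big[h(y+r)-h(y)-rh'(y)\big]\,\sigma(dr),\qquad\text{so that}\quad\|\mathcal Dh\|_\infty\le Cm^2\|h''\|_\infty.\tag{5}$$

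Fix a smooth even function $\chi$ equal to $1$ on $[-\frac1{20},\frac1{20}]$ and to $0$ outside $[-\frac1{10},\frac1{10}]$. Let $\Theta$ be its inverse Fourier transform. Three integrations by parts give $|\Theta^{(j)}(x)|\le C\,5^{-j}(1+|x|)^{-3}$ for all $j\geq0$.

The correction is $q(x)=(\mathcal D\Theta)(-x)$. By Fubini's theorem,
$$\int h(x)q(x)\,dx=\mathcal D(\Theta*h)(0),\qquad\text{and in particular}\quad\int q(x)\,dx=0.\tag{6}$$
By (4), the Taylor terms of orders $2,\dots,2m+1$ in $\mathcal D\Theta$ integrate to zero. Consequently,
$$|q(x)|\le Cm^2\,\frac{m^{2m}}{(2m)!}\,5^{-2m}\,\frac{(1+m)^3}{(1+|x|)^{3}}\le\frac{C_0\,e^{-m}}{(1+|x|)^{3}},\tag{7}$$
where the last inequality uses $(2m)!\ge(2m/e)^{2m}$ and $(e/10)^2<e^{-2}$. We take $C_0\ge4$.

The density of $\nu_0^\eta$ is at least $\frac{\alpha\eta}2(1+|x|)^{-3}$ on both half-lines. Hence $|q|$ is at most half of that density whenever
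$$m\ge m_\eta:=\left\lceil\log\frac{4C_0}{\alpha\eta}\right\rceil,\qquad m_0:=\infty.$$

Given an integer order $\ell\ge2$, choose $m=\min(\ell,m_\eta)$ and define
$$\hat\nu=\begin{cases}\nu_0^\eta+\hat\nu_1^\eta+q(x)\,dx&\text{if }m_\eta\le\ell,\\[2pt]\nu_0^\eta+\hat\nu_1^\eta&\text{if }m_\eta>\ell.\end{cases}$$
In both cases,
$$\hat\nu\ge\tfrac12\nu_0^\eta,\qquad\|\hat\nu\|\le C\min\{\ell,\log(e/\eta)\}^\alpha.\tag{8}$$

#### 4.2.3 Assembling the series

Let $\tau=C_1\ell$, where $C_1$ is fixed in Appendix A.2, and take $B,\lambda$ from Lemma 1. The vector $\tau^{1/\alpha}B\mathbf X$ has Lévy measure $\tau\nu^\eta\odot\lambda$. For a unique $\mathbf b_0$, the logarithm of its characteristic function is
$$\mathrm i\langle\mathbf t,\mathbf b_0\rangle+\tau\int\left[\int(e^{\mathrm iru}-1)\,\nu_0^\eta(dr)+\int(e^{\mathrm iru}-1-\mathrm iru)\,\nu_1^\eta(dr)\right]_{u=\langle\mathbf t,\mathbf v\rangle}\lambda(d\mathbf v).\tag{9}$$

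Draw independently $N\sim\mathrm{Poisson}(\tau d\|\hat\nu\|)$, radii $W_k\sim\hat\nu/\|\hat\nu\|$, and directions $\mathbf v_k\sim\lambda/d$. The generator returns
$$\hat{\mathbf X}=\tau^{-1/\alpha}B^{-1}\Big(\mathbf b+\sum_{k=1}^NW_k\mathbf v_k\Big),\qquad\mathbf b=\mathbf b_0-\tau\int r\,d\hat\nu_1^\eta\int\mathbf v\,d\lambda.\tag{10}$$

**Theorem 3.** *Let $\mathbf X$ be nondegenerate with $\eta$-balanced spectral measure, and let $\ell\ge2$. Then $\hat{\mathbf X}$ is a spectral series with at most $Cd\,\ell\min\{\ell,\log(e/\eta)\}^\alpha$ terms, and*
$$d_{TV}(\mathbf X,\hat{\mathbf X})\le Cd\,e^{-\ell/2}.$$

The number of terms follows from (8), and the error bound is proved in Appendix A.2. Taking $\ell=\lceil CK\rceil$ gives the upper bound in (2).

## 5 Implementation

The series (10) uses independent radii and directions, as the LePage series does. We have not benchmarked it, and its constants have not been optimized.

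- **Radii.** The law of $W_k$ depends only on $\alpha$, $\eta$ and $\ell$, so it can be prepared once for all spectral measures. It consists of at most $2m$ atoms and a density. The density can be sampled by rejection from $\nu_0^\eta$, with acceptance probability $2/3$. The choice $\eta=0$ is always allowed and needs no correction $q$.
- **Directions.** The matrix $B$ is also computed once, and this cost is not included in our count. For discrete measures it can be obtained by the iteration of [7].
- **Avoiding the normalization.** The proof of Theorem 3 only needs $\int\mathbf v\mathbf v^Td\lambda\succeq I$, provided $d$ is replaced by $\|\lambda\|$. One may therefore take $B$ scalar and sample unit vectors $\mathbf V$ directly from $\Lambda'/\|\Lambda'\|$. The factor $d$ then becomes the reciprocal of the smallest eigenvalue of $\mathbb E[\mathbf V\mathbf V^T]$.

## 6 Lower Bounds

Let $S$ be a scalar stable variable with Lévy measure $\nu^\eta$. Its characteristic function has modulus $e^{-\kappa(1+\eta)|u|^\alpha}$.

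### 6.1 The scalar obstruction

We use a band-limited test function that is bounded above everywhere and may be very negative on the negative half-line. This freedom lets it vary rapidly near the origin, as the extremal polynomials in Markov's inequality do near an endpoint.

**Proposition 1.** *There is a constant $C_3$ with the following property. Let $1\le k\le\ell$ be integers, and suppose that $\eta\le e^{-C_3k}$. If a shifted compound Poisson variable $Y$ with Lévy measure $\rho$ satisfies $d_{TV}(Y,S)\le e^{-C_3\ell}$, then $\|\rho\|\ge c\,\ell k^\alpha$.*

*Proof.* Let $\Psi_Y,\Psi_S$ be the continuous logarithms of the characteristic functions, and let $u_0=\ell^{1/\alpha}$. For $|u|\le u_0$ and large $C_3$,
$$|e^{\Psi_Y(u)-\Psi_S(u)}-1|\le2e^{(2\kappa-C_3)\ell}\le\tfrac12.$$
Both logarithms vanish at zero, so continuity gives
$$|\Psi_Y(u)-\Psi_S(u)|\le4e^{(2\kappa-C_3)\ell},\qquad|u|\le u_0.\tag{11}$$

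Let $T_k$ be the Chebyshev polynomial, and define
$$z(y)=\frac{\sin^2y}{y}=\frac12\int_0^2\sin(uy)\,du,\qquad P(z)=\big(1-T_k(1-2z)\big)^3,\qquad F(x)=P(z(\omega x)),$$
where $\omega=u_0/(6k)$. The function $z$ has the sign of $y$, and $|z(y)|\le\min(1,|y|)$.

The polynomial $P$ has degree $3k$ and a triple zero at the origin. The coefficients of $T_k(1-2z)$ alternate in sign, so the absolute values of the coefficients of $P$ sum to at most $T_k(3)^3\le216^k$. We obtain the following properties.

- We have $F(x)=\int e^{\mathrm iux}\varsigma(du)$ for a complex measure $\varsigma$ on $[-u_0,u_0]$ with $\|\varsigma\|\le216^k$.
- We have $|F(x)|\le216^k\min(1,\omega^2x^2)$. In particular, $F(0)=F'(0)=0$.
- For $x\ge0$, we have $0\le F(x)\le8$. For $x<0$, we have $F(x)\le0$, because $T_k\ge1$ on $[1,\infty)$.
- If $\omega x\in[\frac1{2k^2},\frac1{k^2}]$, then $F(x)\ge c$. Indeed, $z(\omega x)=\sin^2\theta$ for some $\theta\in[\frac1{2k},\frac\pi{2k}]$, and $F(x)=8\sin^6k\theta$.

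The last three properties imply
$$\int F\,d\nu^\eta\ge c(\omega k^2)^\alpha-C\eta\,216^k\omega^\alpha\ge c\,\ell k^\alpha-C\eta\,216^k\ell.\tag{12}$$

Integrate the two Lévy–Khintchine formulas against $\varsigma$. The constant and linear terms vanish because $F(0)=F'(0)=0$, and therefore
$$\int F\,d\rho-\int F\,d\nu^\eta=\int(\Psi_Y-\Psi_S)\,d\varsigma.$$
Combining this identity with (11), (12) and $F\le8$ gives
$$8\|\rho\|\ge c\,\ell k^\alpha-C\ell\,(216e^{-C_3})^k-4\,(216e^{2\kappa-C_3})^\ell.$$
For sufficiently large $C_3$, the two subtracted terms total at most half of the first term. ∎

### 6.2 Proof of the lower bounds in Theorem 1

Let $\mathbf X$ have $d$ independent coordinates distributed as $S$. Its spectral measure is $\eta$-balanced and is carried by the coordinate axes. Let $\mathbf Y$ be a spectral series with $n$ terms and $d_{TV}(\mathbf X,\mathbf Y)\le\varepsilon$. By Poisson thinning, its coordinates $Y^{(j)}$ are independent shifted compound Poisson variables. Their Lévy measures satisfy $\sum_j\|\rho_j\|\le n$.

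**Every axis must be visited.** The event that some coordinate equals its shift $b_j$ has probability zero under $\mathbf X$. Under $\mathbf Y$, its probability is at least
$$1-\prod_j(1-e^{-\|\rho_j\|})\ge1-\exp(-de^{-n/d}),$$
by Jensen's inequality. Thus $de^{-n/d}\le2\varepsilon$, and
$$n\ge d\log\frac d{2\varepsilon}\ge\frac{dK}2\ge d.\tag{13}$$

**Reduction to one coordinate.** There are $d'\ge d/2$ indices with $\|\rho_j\|\le2n/d$. Let $\delta$ be the smallest distance $d_{TV}(Y^{(j)},S)$ among them. We use a tensorization inequality of the type proved in [11], for which we give a direct argument.

Put $x=\min(1,\sqrt{d'}\delta)$. For each of these indices, a multiple of a centered indicator gives a function $|g_j|\le1$ with $\mathbb Eg_j(S)=0$ and $\mathbb Eg_j(Y^{(j)})=x/\sqrt{d'}$. The function
$$H(\mathbf y)=\operatorname{Im}\prod_j\Big(1+\mathrm i\,g_j(y_j)/\sqrt{d'}\Big)$$
is bounded by $\sqrt e$ and has mean zero under $\mathbf X$. On the other hand,
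$$\mathbb EH(\mathbf Y)=\operatorname{Im}(1+\mathrm ix/d')^{d'}\ge\sin\big(d'\arctan(x/d')\big)\ge x/\sqrt2.$$
Hence $x\le5\varepsilon<1$. Some coordinate $Y$, with Lévy measure $\rho$, therefore satisfies
$$\|\rho\|\le2n/d,\qquad d_{TV}(Y,S)\le8\varepsilon/\sqrt d.\tag{14}$$

**Truncations.** Suppose that $\mathbf Y$ is a truncation, so that $\rho\le\nu^\eta$. Put $t=2n/d$, which is at least $2$ by (13). The interval $[(3t)^{-1/\alpha},t^{-1/\alpha}]$ has $\nu$-mass $2t$ and $\rho$-mass at most $t$. Comparing the moduli of the characteristic functions at $u=1$ gives
$$2\,d_{TV}(Y,S)\ge e^{-2\kappa}\int(1-\cos r)\,d(\nu^\eta-\rho)\ge c\,t^{1-2/\alpha}.$$
Together with (14), this proves the lower bound in (1).

**General series.** Put $K'=\min\{K,\log(e/\eta)\}$. If $K'$ is below a sufficiently large constant, (13) already proves the lower bound in (2). Otherwise, (14) gives $d_{TV}(Y,S)\le8e^{-K/2}\le e^{-K/4}$. Proposition 1 then applies with
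$$\ell=\left\lfloor\frac K{4C_3}\right\rfloor,\qquad k=\left\lfloor\frac{K'-1}{4C_3}\right\rfloor,$$
and yields $2n/d\ge cK(K')^\alpha$. ∎

## 7 Conclusion

This paper determined the worst-case number of terms needed by Poisson series along spectral directions, up to constants depending on $\alpha$. Among truncations, a LePage series on the Lewis ellipsoid has optimal order. Redesigning the radii replaces its polynomial dependence on accuracy by a polylogarithmic one and makes the dependence on dimension nearly linear. Total skewness adds a factor $\log^\alpha(d/\varepsilon)$, while any fixed positive balance affects only the constant.

The lower bounds concern the series of Definition 2.1. They do not restrict other kinds of generators, such as the exact methods for discrete and elliptical measures. Future work may include sharp constants and a numerical comparison with existing software.

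## A Error analysis for the two series

### A.1 Common tools

Let $\mathbf U,\hat{\mathbf U}$ be the time-one values of independent Lévy processes with generators $\mathcal L,\hat{\mathcal L}$. For $G\in C_b^\infty$, differentiating $s\mapsto\mathbb EG(\mathbf U_s+\hat{\mathbf U}_{1-s})$ gives
$$|\mathbb EG(\mathbf U)-\mathbb EG(\hat{\mathbf U})|\le\|\mathcal LG-\hat{\mathcal L}G\|_\infty.\tag{15}$$

The next estimate is the Ahlswede–Winter argument [1] for a Poisson sum.

**Lemma 3.** *Let $\lambda$ be normalized and let $\theta$ be a finite measure on $(0,\infty)$. Let $(r_k,\mathbf v_k)$ be a Poisson process with intensity $\theta\otimes\lambda$, and put $A=\sum_kr_k^2\mathbf v_k\mathbf v_k^T$. For $s>0$,*
$$\mathbb E\operatorname{tr}e^{-sA}\le d\exp\Big(-\int(1-e^{-sr^2})\,\theta(dr)\Big).$$

*Proof.* The Golden–Thompson inequality gives
$$\operatorname{tr}e^{-s(A+r^2\mathbf v\mathbf v^T)}\le\operatorname{tr}e^{-sA}-(1-e^{-sr^2})\,\mathbf v^Te^{-sA}\mathbf v.$$
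Adding one random point therefore multiplies the expected trace by at most $1-(d\|\theta\|)^{-1}\int(1-e^{-sr^2})\,d\theta$. Average over the number of points, which is Poisson with mean $d\|\theta\|$. ∎

Let $\varphi$ be the probability density on $[1,2]$ proportional to $\sin^8(\pi r)$, and let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. with this density. For $1\le j\le4$, the variable $\zeta^{(j)}=(-1)^j\varphi^{(j)}(\xi)/\varphi(\xi)$ has mean zero and finite variance. Integration by parts gives
$$\mathbb Ef^{(j)}(\xi)=\mathbb E[f(\xi)\zeta^{(j)}].\tag{16}$$
Write $J=\mathbb E(\zeta^{(1)})^2$.

The first-order case of the next lemma is the usual Fisher information bound for linear images [21]. To reach high orders, we use a different variable for each integration by parts.

**Lemma 4.** *Let $M\geq1$ be an integer and $L>0$. Let $\mathbf v_1,\dots,\mathbf v_p$ be unit vectors with $\sum_k\mathbf v_k\mathbf v_k^T\succeq(L+M)I$. Put $\mathbf Z=\sum_k\xi_k\mathbf v_k$ and $G(\mathbf x)=\mathbb Eg(\mathbf x+\mathbf Z)$, where $g\in C_b^\infty$ and $|g|\le1$. For every unit vector $\mathbf u$,*
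$$\|\partial_{\mathbf u}^MG\|_\infty\le(JM/L)^{M/2}.$$

*Proof.* For an index set $\mathcal I$ with fewer than $M$ elements, the matrix $A_{\mathcal I}=\sum_{k\notin\mathcal I}\mathbf v_k\mathbf v_k^T$ satisfies $A_{\mathcal I}\succeq LI$. The coefficients $c_k^{\mathcal I}=\mathbf v_k^TA_{\mathcal I}^{-1}\mathbf u$ obey
$$\sum_{k\notin\mathcal I}c_k^{\mathcal I}\mathbf v_k=\mathbf u,\qquad\sum_{k\notin\mathcal I}(c_k^{\mathcal I})^2=\mathbf u^TA_{\mathcal I}^{-1}\mathbf u\le\frac1L.\tag{17}$$
Write $\zeta_{\mathcal I}=\prod_{k\in\mathcal I}\zeta_k^{(1)}$. By (16) and (17), every $f\in C_b^\infty$ satisfies
$$\mathbb E[\partial_{\mathbf u}f(\mathbf Z)\,\zeta_{\mathcal I}]=\sum_{k\notin\mathcal I}c_k^{\mathcal I}\,\mathbb E[f(\mathbf Z)\,\zeta_{\mathcal I\cup\{k\}}].$$
Iterating gives $\partial_{\mathbf u}^MG(\mathbf x)=\mathbb E[g(\mathbf x+\mathbf Z)H]$, where
$$H=\sum_{k_1,\dots,k_M\ \text{distinct}}c_{k_1}^{\varnothing}\,c_{k_2}^{\{k_1\}}\cdots c_{k_M}^{\{k_1,\dots,k_{M-1}\}}\;\zeta_{\{k_1,\dots,k_M\}}.$$
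Products indexed by different sets are orthogonal, and each set occurs in $M!$ orders. The Cauchy–Schwarz inequality and (17) give $\mathbb EH^2\le M!\,(J/L)^M$. ∎

### A.2 The quadrature series error

*Proof of Theorem 3.* Apply the map $\tau^{1/\alpha}B$ to both vectors, and keep the names $\mathbf X,\hat{\mathbf X}$.

**A common summand.** Choose $a>0$, depending only on $\alpha$, such that $a\varphi\le\alpha/32$. By (8), both $\nu^\eta$ and $\hat\nu$ dominate $a\varphi(r)\,dr$. Thus
$$\mathbf X\overset d=\mathbf Z+\mathbf U,\qquad\hat{\mathbf X}\overset d=\mathbf Z+\hat{\mathbf U},\qquad\mathbf Z=\sum_k\xi_k\mathbf v_k,$$
where the $\mathbf v_k$ form a Poisson process with intensity $a\tau\lambda$. The vectors $\mathbf U,\hat{\mathbf U}$ are infinitely divisible and independent of the terms of $\mathbf Z$.

Let $\mathcal G$ be the event $\sum_k\mathbf v_k\mathbf v_k^T\succeq(a\tau/4)I$. Lemma 3, with $\theta=a\tau\delta_1$ and $s=1$, and Markov's inequality give
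$$\Pr(\mathcal G^c)\le d\,e^{a\tau/4-a\tau(1-1/e)}\le d\,e^{-a\tau/4}.\tag{18}$$

**The difference of generators.** Fix $g\in C_b^\infty$ with $|g|\le1$, and condition on directions belonging to $\mathcal G$. Put $G(\mathbf x)=\mathbb E_\xi g(\mathbf x+\mathbf Z)$ and $h_{\mathbf v}(r)=G(\mathbf x+r\mathbf v)$. By (9) and (10),
$$(\mathcal L-\hat{\mathcal L})G(\mathbf x)=\tau\int\Big[\mathcal Dh_{\mathbf v}(0)-\mathbf 1_{\{m_\eta\le\ell\}}\int h_{\mathbf v}(r)q(r)\,dr\Big]\lambda(d\mathbf v).$$
If $m_\eta\le\ell$, equation (6) shows that the bracket equals $\mathcal D(h_{\mathbf v}-\Theta*h_{\mathbf v})(0)$. Otherwise $m=\ell$, and the bracket differs from that expression by at most $Ce^{-\ell}$, by (7). In either case, (5) bounds it by
$$C\ell^2\,\|h_{\mathbf v}''-\Theta*h_{\mathbf v}''\|_\infty+Ce^{-\ell}.\tag{19}$$

**High frequencies.** We need a form of Bohr's inequality. Let $\Theta_1(x)=\frac12\Theta(x/2)$, whose Fourier transform is $\chi(2u)$, and let $C_2=\max\{1,\int|x\Theta_1(x)|\,dx\}$. Since $\int\Theta_1=1$, we have $\|f-\Theta_1*f\|_\infty\le C_2\|f'\|_\infty$. Since $(1-\chi(u))\chi(2u)=0$, we also have
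$$\delta_0-\Theta=(\delta_0-\Theta)*(\delta_0-\Theta_1)^{*\ell}.$$
It follows that
$$\|h_{\mathbf v}''-\Theta*h_{\mathbf v}''\|_\infty\le C\,C_2^\ell\,\|\partial_{\mathbf v}^{\ell+2}G\|_\infty.\tag{20}$$

**Choice of constants.** Put $M=\ell+2$ and $L=JM(eC_2)^2$. Fix $C_1$ so large that $\tau=C_1\ell$ satisfies $a\tau/4\ge L+M$ for every $\ell\ge2$. On $\mathcal G$, Lemma 4 gives $\|\partial_{\mathbf v}^MG\|_\infty\le(eC_2)^{-M}$. By (20), the quantity in (19) is at most $C\ell^2e^{-\ell}$.

Integrating against $\tau\lambda$ and using (15) and (18), we conclude that
$$d_{TV}(\mathbf X,\hat{\mathbf X})\le de^{-\ell}+Cd\,\ell^3e^{-\ell}\le Cd\,e^{-\ell/2}.\qquad∎$$

### A.3 The LePage series truncation error

*Proof of Theorem 2.* Apply $B$, and put $r_0=(d/n)^{1/\alpha}\le1$. The series (3) retains the jumps longer than $r_0$. We must bound the distance by $Cx_0$, where $x_0=\sqrt d\,r_0^{2-\alpha}$, and we may assume that $x_0\le1$.

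**A smooth summand.** Let $(r_k,\mathbf v_k)$ be a Poisson process with intensity $\frac14\nu|_{(r_0,\infty)}\otimes\lambda$. Multiplication by a fixed $\xi\in[1,2]$ maps its radial measure to $\frac14\xi^\alpha\nu|_{(\xi r_0,\infty)}\le\nu|_{(r_0,\infty)}$. Hence $\mathbf X_n$ has an independent summand $\mathbf Z=\sum_k\xi_kr_k\mathbf v_k$.

For $A=\sum_kr_k^2\mathbf v_k\mathbf v_k^T$, Lemma 3 gives
$$\mathbb E\operatorname{tr}e^{-sA}\le d\,e^{-cs^{\alpha/2}},\qquad0<s\le r_0^{-2}.$$
Let $\mathcal G=\{A\succeq r_0^2I\}$. Then
$$\Pr(\mathcal G^c)\le e\,d\,e^{-cr_0^{-\alpha}}\le Cx_0^2,\qquad\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}A^{-j}]\le Cd\quad(j=2,3).\tag{21}$$
The second estimate is due to the inequality $y^{-j}\le C\int_0^{r_0^{-2}}s^{j-1}e^{-sy}\,ds$, valid for $y\ge r_0^2$.

**Derivative bounds.** Fix $g\in C_b^\infty$ with $|g|\le1$. Condition on points belonging to $\mathcal G$, and let $G(\mathbf x)=\mathbb E_\xi g(\mathbf x+\mathbf Z)$. The coefficients $c_k(\mathbf v)=r_k\mathbf v_k^TA^{-1}\mathbf v$ satisfy
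$$\sum_kc_k(\mathbf v)\,r_k\mathbf v_k=\mathbf v,\qquad\langle c(\mathbf v),c(\mathbf v')\rangle=\mathbf v^TA^{-1}\mathbf v'.$$
Thus $\partial_{\mathbf v}$ acts on $g(\mathbf x+\mathbf Z)$ as $\sum_kc_k(\mathbf v)\partial_{\xi_k}$.

For any tensor $\mathbf T$ of order $1\le j\le4$,
$$\big|\mathbb E_\xi\langle\mathbf T,\nabla_\xi^j\rangle g(\mathbf x+\mathbf Z)\big|\le C\|\mathbf T\|_F,$$
where $\|\cdot\|_F$ is the Frobenius norm. Indeed, (16) turns each derivative into a product of centered variables with bounded $L^2$ norm. Products with different index sets are orthogonal, and each set arises from at most $4^4$ tuples.

Taking $\mathbf T=\int c(\mathbf v)^{\otimes j}d\lambda$ for $j=2,3$, and then $\mathbf T=c(\mathbf v)^{\otimes4}$, gives
$$\Big\|\int\partial_{\mathbf v}^jG\,d\lambda\Big\|_\infty^2\le C\iint(\mathbf v^TA^{-1}\mathbf v')^j\,d\lambda\,d\lambda\le C\operatorname{tr}A^{-j},\tag{22}$$
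$$\int\|\partial_{\mathbf v}^4G\|_\infty\,d\lambda\le C\int(\mathbf v^TA^{-1}\mathbf v)^2\,d\lambda\le C\operatorname{tr}A^{-2}.\tag{23}$$
For $j=2$, the double integral in (22) equals the trace because $\lambda$ is normalized. For $j=3$, use
$$2|\mathbf v^TA^{-1}\mathbf v'|\le\mathbf v^TA^{-1}\mathbf v+\mathbf v'^TA^{-1}\mathbf v',$$
integrate in one variable, and apply $(\mathbf v^TA^{-1}\mathbf v)(\mathbf v^TA^{-2}\mathbf v)\le\mathbf v^TA^{-3}\mathbf v$. The last step in (23) is due to $(\mathbf v^TA^{-1}\mathbf v)^2\le\mathbf v^TA^{-2}\mathbf v$.

**The discarded jumps.** The generator of the centered remainder $\mathbf R$ is
$$\mathcal LG(\mathbf x)=\int\!\!\int_0^{r_0}\big[G(\mathbf x+r\mathbf v)-G(\mathbf x)-r\,\partial_{\mathbf v}G(\mathbf x)\big]\,\nu(dr)\,\lambda(d\mathbf v).$$
Expanding to third order and using (22) and (23) yields
$$\|\mathcal LG\|_\infty\le C\sum_{j=2}^3r_0^{j-\alpha}(\operatorname{tr}A^{-j})^{1/2}+Cr_0^{4-\alpha}\operatorname{tr}A^{-2}.$$
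Apply (15) with $\mathbf U=\mathbf R$ and $\hat{\mathbf U}=\mathbf 0$, after conditioning on the other summand of $\mathbf X_n$. Averaging and using (21) gives
$$d_{TV}(\mathbf X,\mathbf X_n)\le C\big(x_0^2+x_0+d\,r_0^{4-\alpha}\big)\le Cx_0,$$
since $d\,r_0^{4-\alpha}\le x_0^2\le x_0$. ∎
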